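# A PROOF BY CONTRACTION FOR THE DUAL SIMPLEX SHORTEST PATH ALGORITHM OF FLORIAN, NGUYEN AND PALLOTTINO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a network with $n$ nodes, $m$ arcs, real lengths and no negative cycle. We are given a spanning shortest path arborescence rooted at $r$, and a new origin $s$ from which every node can be reached. Florian, Nguyen and Pallottino showed that the dual simplex method, with the most negative variable leaving the basis, finds the shortest paths from $s$ in at most $n-1$ pivots. Their implementation takes time $O(n^2)$ when there are no parallel arcs. We give a short proof by induction on $n$. A basic arc directed out of the origin can be contracted. If there is no such arc, the origin is a leaf, and one pivot creates such an arc. Thus only a pivot at a leaf has to be analysed.

## INTRODUCTION

Traffic assignment and other multi-commodity flow computations call for shortest paths from many origins in one network. The tree found for one origin $r$ is a dual feasible basis for the next origin $s$, so it can be used to start the dual simplex method. Florian, Nguyen and Pallottino [6] analysed this method under the rule that the most negative variable leaves. Suppose that there is no negative cycle and that all nodes can be reached from both origins. Their main result (Propositions 4 and 5 of [6]) is that at most $n-1$ pivots are made, and that a labeling algorithm carries them out in time $O(n^2)$ on a network without parallel arcs.

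Their proof follows the basis through the whole computation. It locates the leaving arc on the current path from $s$ to $r$, determines the cut from which the entering arc is taken, and shows that the subarborescence rooted at $s$ grows. This gives an $O(n^3)$ procedure, which is then transformed in several stages into the labeling algorithm.

If only the new distances are wanted, one may follow Gallo [7] and work with the old reduced costs, to which Dijkstra's algorithm [3] applies; see also Gallo and Pallottino [8]. That argument rests on the correctness of Dijkstra's algorithm, and it does not by itself say which pivots the simplex method makes. Changes of root by pivoting have also been studied in planar and embedded networks, with other rules and other aims, by Cabello, Chambers and Erickson [1] and by Klein [9].

Our proof rests on the observation that, after at most one pivot and one contraction, we face the same problem with one node fewer. The basis is then once more an arborescence, so no intermediate basis has to be examined to find its leaving arc. Contraction itself is an old device. Arcs whose flow is sure to stay positive are contracted in strongly polynomial methods for minimum cost flows (see Orlin, Plotkin and Tardos [10]). Subtracting a least cost and then contracting is also the pattern of Edmonds' branching algorithm [4]. We do not know of an earlier proof of the result of [6] along these lines.

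We first recall the dual simplex method, then bound the number of pivots, and then read off the labeling algorithm and its running time. Three examples close the paper. The only outside fact used is that the bases of a flow problem on a connected network are its spanning trees [2].

## THE LINEAR PROGRAM AND ITS DUAL PIVOTS

Let $G=(N,A)$ have $n$ nodes and $m$ arcs, with real lengths $c_a$. Loops and parallel arcs are allowed. We assume throughout that every node can be reached from the origin $s$. This is exactly the condition for the shortest path program

$$\text{Min}\ \sum_a c_a x_a \quad\text{subject to}\quad \sum_{a=(i,j)}x_a-\sum_{a=(j,i)}x_a=1\ \ (j\ne s),\qquad x\ge 0 \tag{1}$$

to be feasible. An arc *enters* a node set if its head is inside and its tail outside, and *leaves* the set in the reverse case.

A basis is a spanning tree $B$, whose arcs may have any orientation. For $a\in B$, let $U(a)$ be the node set of the component of $B-a$ that does not contain $s$. The sum of the equations (1) over $U(a)$ involves no basic arc except $a$, so it is the tableau row of $a$. It gives

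$$x_a=\begin{cases}+|U(a)| & \text{if } a \text{ enters } U(a),\\ -|U(a)| & \text{if } a \text{ leaves } U(a).\end{cases} \tag{2}$$

The dual variables $y$ are chosen so that the reduced costs $w_a=c_a+y_i-y_j$, $a=(i,j)$, vanish on $B$. The basis is dual feasible if $w\ge0$. From such a basis the dual simplex method repeats the following.

> **Pivot.** If no basic value is negative, stop. Otherwise take a basic arc $e$ of most negative value. Among the arcs entering $U(e)$, take an arc $f$ of least reduced cost $\theta$. Replace $e$ by $f$ in the basis, and add $\theta$ to $y$ on $U(e)$.

Ties are broken arbitrarily, and $f$ exists because $U(e)$ can be reached from $s$. The pivot lowers $w$ by $\theta$ on the arcs entering $U(e)$, raises it by $\theta$ on those leaving $U(e)$, and changes no other reduced cost. Hence $w$ stays nonnegative and vanishes on the new tree.

If the method stops, then by (2) every basic arc points away from $s$, so $B$ is an arborescence rooted at $s$. Any directed path $Q$ from $s$ to $j$ has length

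$$y_j-y_s+\sum_{a\in Q}w_a\ \ge\ y_j-y_s,$$

with equality for the path in $B$. Thus $B$ consists of shortest paths, and $y_j-y_s$ is the distance from $s$ to $j$.

The starting basis is a spanning shortest path arborescence $T$ rooted at $r$, in a network with no negative cycle. Its dual variables are the distances $\pi_j$ from $r$. It is dual feasible, since the triangle inequality gives

$$\bar c_a=c_a+\pi_i-\pi_j\ \ge\ 0,\qquad a=(i,j)\in A.$$

## BOUNDING THE NUMBER OF PIVOTS BY CONTRACTION

To *contract* a basic arc $g=(s,j)$, delete it and merge $s$ and $j$ into one node, which becomes the origin. Every other arc keeps its identity and its reduced cost. Taking these reduced costs as lengths, we obtain a problem (1) on $n-1$ nodes with the dual feasible basis $B-g$.

**Proposition 1:** A basic arc $g=(s,j)$ never leaves the basis, and contracting it does not alter the subsequent pivots.

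**Demonstration:** In any basis containing $g$ we have $x_g>0$ by (2), so $g$ does not leave. For any other basic arc $a$, both $s$ and $j$ lie outside $U(a)$. Merging them therefore changes neither $U(a)$ nor the arcs that enter or leave it. These data and the reduced costs are all that a pivot uses. ∎

**Proposition 2:** Started from a dual feasible basis $T$ which is an arborescence, the method stops after at most $n-1$ pivots.

**Demonstration:** We use induction on $n$. If $s$ is the root of $T$, as it must be when $n=1$, no value is negative and the method stops. Otherwise one of two reductions applies.

(a) *The origin has a child $j$.* Contract the tree arc $(s,j)$. The tree remains an arborescence.

(b) *The origin is a leaf.* Its only tree arc $e=(p,s)$ has $U(e)=N-\{s\}$ and value $-(n-1)$. For every other tree arc $a$, the set $U(a)$ omits both $s$ and $p$, so $x_a\ge-(n-2)$. The pivot therefore replaces $e$ by an arc $f=(s,j)$. Contract $f$. The resulting tree is $T$ with the leaf $s$ deleted and with the origin now at $j$, so it is an arborescence.

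In either case, at most one pivot has led to a dual feasible arborescence on $n-1$ nodes. By Proposition 1 and the induction hypothesis, at most $n-2$ pivots follow. ∎

## IMPLEMENTATION OF THE METHOD WITH NODE LABELS

The contractions need not be carried out. It suffices to record the set $S$ of merged nodes and, for each other node $j$, a best arc $f_j$ from $S$ to $j$. This gives the labeling algorithm of [6], which we state in terms of the fixed initial tree $T$.

**Step 0.** Set $B=T$, $S=\emptyset$, $z=s$, $\ell_s=0$, and $\ell_j=\infty$ for $j\ne s$.

**Step 1.** Let $Z$ consist of $z$ and those of its descendants in $T$ that are not in $S$. Give every node of $Z$ the label $\ell_z$, and add $Z$ to $S$. If $z=r$, stop.

**Step 2.** For each arc $a=(i,j)$ with $i\in Z$ and $j\notin S$: if $\ell_i+\bar c_a<\ell_j$, set $\ell_j\leftarrow\ell_i+\bar c_a$ and $f_j\leftarrow a$.

**Step 3.** Let $e$ be the arc of $T$ with head $z$, and let $v$ be a node of least label outside $S$. Replace $e$ by $f_v$ in $B$, set $z\leftarrow v$, and go to Step 1.

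**Proposition 3:** Let $G$ have no negative cycle, let $T$ be a spanning shortest path arborescence rooted at $r$, and let every node be reachable from $s$. Then each execution of Step 3 is a pivot of the dual simplex method, and there are at most $n-1$ of them. At termination, $B$ is a shortest path arborescence rooted at $s$, and the distance from $s$ to $j$ is $\ell_j+\pi_j-\pi_s$. The running time is $O(n^2+m)$, which is $O(n^2)$ when there are no parallel arcs.

**Demonstration:** We follow the reductions (a) and (b). We claim that, on each entry to Step 1, the contracted tree is $T$ with the nodes of $S$ deleted, the origin $S\cup\{z\}$ standing at $z$, and that the dual variables in $G$ are

$$y_j=\pi_j+\ell_j\quad(j\in S),\qquad y_j=\pi_j+\ell_z\quad(j\notin S). \tag{3}$$

This holds at the start, and Steps 1 and 2 preserve (3).

Suppose that $z\ne r$. Reductions (a) merge $Z$ into the origin, which becomes a leaf attached by the arc $e$ of Step 3. Reduction (b) then pivots on $e$, with $U(e)=N-S$. By (3), an arc $a=(i,j)$ entering this set has reduced cost $\ell_i+\bar c_a-\ell_z$. Step 2 keeps $\ell_j$ equal to the least value of $\ell_i+\bar c_a$ over such arcs with head $j$. Hence $f_v$ has least reduced cost, and $\theta=\ell_v-\ell_z$. Adding $\theta$ to $y$ outside $S$ and contracting $f_v$ restores the claim, with $v$ in place of $z$.

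By Proposition 2 we reach $z=r$ after at most $n-1$ pivots. The origin is then the root, so the simplex method stops. Step 1 makes $S=N$, and (3) gives the distances $y_j-y_s=\ell_j+\pi_j-\pi_s$.

Each node belongs to just one set $Z$. We find $Z$ by descending the child lists of $T$ and skipping the nodes of $S$, whose descendants are already in $S$. Thus Step 1 costs $O(n)$ in total, and Step 2 costs $O(n+m)$ in total. Each execution of Step 3 costs $O(n)$. ∎

The same count gives the bound of [6] for sparse networks. Keep the finite labels of the nodes outside $S$ in a binary heap, and let $k$ be its largest size. There are at most $m$ insertions and label decreases, and no more deletions than insertions. The time is therefore $O(n+m\log(k+1))$. In either implementation, the arcs out of the last set $Z$ are never examined.

## THREE EXAMPLES

The first example illustrates the reductions. Let $r=1$ and $s=3$, and let $T$ consist of the arcs $(1,2)$, $(2,3)$, $(3,4)$, $(2,5)$, each of length 1. The other arcs are $(4,5)$ and $(5,1)$, of length 1, and $(3,2)$, of length 5. Then $\pi=(0,1,2,3,2)$, and the computation is shown in Table 1.

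| Origin | Reduction | Leaving arc | Candidates and reduced costs | Arc contracted |
|---|---|---|---|---|
| {3} | (a) | none | none | (3,4) |
| {3,4} | (b) | (2,3) | (4,5): 2; (3,2): 6 | (4,5) |
| {3,4,5} | (b) | (2,5) | (5,1): 3; (3,2): 4 | (5,1) |

*Table 1. Moving the origin from node 1 to node 3*

The origin now contains the root, and the method stops. The labels are $(5,5,0,0,2)$ and the distances from node 3 are $(3,4,0,1,2)$.

The second example shows that the pivot bound is attained. Take a path with ends $r$ and $s$, with arcs of length 1 in both directions. The arborescences rooted at $r$ and at $s$ have no arc in common, so $n-1$ pivots are needed.

The third example shows that the result contains the correctness of Dijkstra's algorithm. Take a network with nonnegative lengths in which every node can be reached from $s$. Add a node $r$, an arc of length zero from $r$ to each old node, and an arc $(s,r)$ longer than the sum of all other lengths. Let $T$ be the star at $r$, so that $\pi=0$. Every set $Z$ is then a single node, $r$ is chosen last, and the label computations in Steps 1–3 are those of Dijkstra. In the other direction, the use of reduced costs to make Dijkstra's algorithm applicable goes back at least to Edmonds and Karp [5].

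## CONCLUSION

The algorithm and its bounds belong to Florian, Nguyen and Pallottino; our contribution is the induction that proves them. After contraction, every pivot takes place at a leaf, where the leaving arc carries the entire flow and the candidates are simply the arcs out of the origin. This removes the study of reverse arcs along the changing path from $s$ to $r$, as well as the passage through an $O(n^3)$ algorithm. The proof allows negative arc lengths and arbitrary ties, and it does not rely on the correctness of any other shortest path algorithm.
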